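# The Critical Mixing Exponent for Leave-one-out Selection of Regressors in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avramidis (2003) selects the nonparametric regressors of a partially linear model by leave-one-out cross validation with the Nadaraya-Watson estimator, assuming six moments and absolute regularity coefficients $\beta(l)=O(l^{-a})$ with $a\ge6$. We determine how far $a$ can be lowered. Suppose that the $Q\ge2$ candidates have a positive continuous density on a cube, the errors are martingale differences with $p>4$ moments, the linear part is estimated at the root-$n$ rate, and the bandwidths undersmooth a Hölder regression function. Then selection is consistent, for every symmetric, compactly supported Lipschitz kernel density that is positive at the origin, if
$$a>a^*=\frac{Q(p+4)+4}{(4Q+2)(p-2)}.$$
For every $a<a^*$ we construct such a kernel and such a process for which, along a subsequence, all $Q-1$ irrelevant regressors are selected with probability tending to one. With six moments, $a^*=(5Q+2)/(8Q+4)$. With independent normal errors and the spherical Epanechnikov kernel, the same failure can occur for every $a<(Q-1)/(4Q)$.

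KEY WORDS: Absolute regularity, cross validation, feedback, martingale differences, enlargement of filtration, subset selection.

## 1 Introduction

Consider a strictly stationary process $(Y_t,\mathbf X_t,\mathbf Z_t)$ which follows the partially linear model
$$Y_t=\mathbf X_t^T\theta+g(\mathbf Z_t)+\epsilon_t,\qquad \mathbf Z_t\in[0,1]^Q,\quad Q\ge2.\tag{1}$$
The target of selection is given by the following assumption.

**A1** The function $g$ is not constant, and $S_0\subseteq\{1,\dots,Q\}$ is the set of coordinates on which it depends.

In the first step of the procedure of Avramidis (2003), an estimate of the linear part is subtracted and $S_0$ is estimated by leave-one-out cross validation. The second step, which selects the linear regressors, presupposes that the first has succeeded. The analysis follows Yao and Tong (1994) and requires $\beta(l)=O(l^{-a})$ with $a\ge6$. Related consistency theorems are due to Cheng and Tong (1992), Tschernig and Yang (2000) and Gao and Tong (2004). As far as we know, the available results for absolutely regular data all need summable coefficients, and none comes with a lower bound.

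One might expect that no particular rate is needed, since ordinary cross validation has been justified for time series with unpredictable errors (Burman and Nolan 1992; Bergmeir, Hyndman and Koo 2018). We show that a rate is needed, and we find its exponent. Put
$$a_p(b)=\frac{2+b(p-4)}{p-2},\qquad a_\infty(b)=b,\qquad b_k=\frac{k}{4k+2}.$$
Under the assumptions of section 2, theorem 1 proves consistency for $a>a^*=a_p(b_Q)$. Note that $a^*<1$. Theorem 2 and lemma 7 show that $a^*$ cannot be lowered within the same class of kernels and processes. We do not settle the case $a=a^*$.

The failure is caused by the denominator of the estimator. Leaving out observation $s$ does not remove the later regressors, and these may have reacted to $\epsilon_s$. They can increase the denominator at exactly those observations whose errors are predicted with the wrong sign. Pure noise then appears to be predictable.

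Harmful effects of feedback on least squares and kernel ridge estimates were shown by Lattimore (2023). Jiang, Barber, Pananjady and Xie (2026) show that leave-one-out prediction intervals can lose coverage under mild dependence. These works concern estimation and prediction intervals rather than subset selection.

## 2 Consistency above the critical exponent

Let $\hat\theta$ be an estimator of $\theta$ and $\hat U_t=Y_t-\mathbf X_t^T\hat\theta$. For a nonempty $S\subseteq\{1,\dots,Q\}$ with $k$ elements, let $Z_t$ be the subvector of $\mathbf Z_t$ indexed by $S$ and let $h=n^{-\lambda(k)}$. Put
$$K_{s,t}=K\{(Z_s-Z_t)/h\},\qquad N_s=\sum_{t\ne s}K_{s,t},\qquad \bar v_s=N_s^{-1}\sum_{t\ne s}K_{s,t}v_t$$
for any sequence $v_1,\dots,v_n$, with $\bar v_s=0$ if $N_s=0$. The estimator $\hat S$ minimizes
$$CV(S)=\frac1n\sum_{s=1}^n\big(\hat U_s-\bar{\hat U}_s\big)^2.\tag{2}$$
We use the following assumptions.

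**A2** $\hat\theta-\theta=O_p(n^{-1/2})$.

**A3** $\mathbf X_t$ is bounded, and $\mathbf Z_t$ has a continuous, strictly positive density on $[0,1]^Q$.

**A4** The process is absolutely regular with $\beta(l)=O(l^{-a})$, where $a>0$.

**A5** In each dimension, $K$ is a symmetric Lipschitz density with bounded support and $K(0)>0$. The numbers $k\lambda(k)$ lie in $(0,1)$ and increase strictly with $k$.

**A6** For some filtration $(\mathcal F_t)$, the pair $(\mathbf X_t,\mathbf Z_t)$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable and $E(\epsilon_t|\mathcal F_{t-1})=0$. Further, $0<E|\epsilon_t|^p<\infty$, where $p>4$.

**A7** $g$ is Hölder continuous with exponent $\gamma\in(0,1]$, and $(k+2\gamma)\lambda(k)>1$ for each $k$.

Compared with Avramidis (2003), we take the support to be a cube, add $K(0)>0$, and state the martingale property explicitly. The bandwidth range also differs. That report takes $k\lambda(k)<1/2<(k+\gamma)\lambda(k)$, which does not ensure that the squared bias is negligible, whereas A7 does. We use A7 only to control the bias, and theorem 2 covers bandwidths of both kinds.

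Write $H=h^{-k}$ and $B=nh^k$. Let $f_S$ be the density of $Z_t$, let $g_S(Z_t)=E\{g(\mathbf Z_t)|Z_t\}$, and put $\mu_S=E\{\epsilon_t^2/f_S(Z_t)\}\int K^2>0$. The letters $c,C$ denote positive constants which may change from line to line.

**Lemma 1** *Assume A1-A6, and A7 for $k=|S|$. Suppose that either (i) $a>a_p(b_k)$, or (ii) $P(\min_sN_s\ge cB)\to1$ for some $c>0$.*

*(a) If $S_0\not\subseteq S$, then $CV(S)\xrightarrow{P}E\epsilon_t^2+E\{g(\mathbf Z_t)-g_S(Z_t)\}^2>E\epsilon_t^2$.*

*(b) If $S_0\subseteq S$, then $nCV(S)=\sum_s\epsilon_s^2+\mu_SH+o_p(H)$.*

We need some notation for the proofs. Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $D$ there is a $C$ such that
$$P\{|\xi|>(\log n)^C\zeta+n^{-D}\}\le n^{-D}$$
for large $n$, uniformly in all indices. Polynomially many such bounds hold simultaneously. The symbol $\tilde O_p$ means $O_p$ up to a power of $\log n$. A sequence is *polynomially small* if it is $O(n^{-c})$.

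Let $d_t$ be square integrable martingale differences and $V_j=\sum_{t\le j}\{d_t^2+E(d_t^2|\text{past})\}$. Then $\exp(u\sum_{t\le j}d_t-u^2V_j/2)$ is a supermartingale for every real $u$ (Bercu and Touati 2008, lemma B.1). If $EV_n\le n^C$, the maximal inequality with $u=\pm2^i$, $|i|\le C\log n$, gives
$$\max_{j\le n}\Big|\sum_{t\le j}d_t\Big|\prec V_n^{1/2}.\tag{3}$$
We often apply (3) to martingale differences multiplied by predictable weights that depend on a bounded Euclidean parameter with Lipschitz constant $n^C$. By passing to a net, (3) then holds simultaneously for all values of the parameter. For self-normalization in kernel regression, see also Delattre and Gaïffas (2011).

Divide $[0,1]^k$ into equal cubes, called *cells*, whose side is of order $h$ and exceeds the radius of the support of $K(\cdot/h)$. Let $I^+$ be the union of the cell $I$ and the cells touching it. We abbreviate $Z_t\in I$ to $t\in I$, and put $R_I=\#\{t\in I^+\}$. A cell is a union of at most $C$ cubes within each of which $K_{s,t}\ge K(0)/2$. Hence
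$$\#\{s\in I:N_s\le m\}\le Cm\quad(m\ge1),\qquad\sum_{s\in I}\min(1,N_s^{-1})\le C.\tag{4}$$

Let $\delta=1/\lceil n^\iota\rceil$, where $\iota>0$ is a sufficiently small constant. Split each cell into $\delta^{-k}$ equal *subcells*. A *box* is the product of a subcell and a cube of the $\delta$-grid in the other $Q-k$ coordinates. Call $I$ *good* if every box over $I^+$ contains between $1-\delta$ and $1+\delta$ times its expected number of the $\mathbf Z_t$, and *bad* otherwise. Put $N(z)=\sum_tK\{(z-Z_t)/h\}$ and $N_*(z)=EN(z)\asymp B$. For a good cell, the Lipschitz property gives
$$R_I\asymp B,\qquad\sup_{z\in I}|N(z)-N_*(z)|\le C\delta B.\tag{5}$$

**Proof of lemma 1** We use lemmas 2-4 below. Let $\phi=\delta^{-Q-2}(B\delta^{Q+3})^{-a}$. For small $\iota$ we have $\phi\le\delta$, so by lemma 2 we may apply lemma 4 to the collection of all good cells.

By lemma 2, lemma 3(a) and Hölder's inequality, the bad cells contribute
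$$\tilde O_p\big(H\phi^{1-2/p}B^{2/p+b_k(1-4/p)}\big)$$
to $\sum\epsilon_s\bar\epsilon_s$ and $\sum\bar\epsilon_s^2$. In case (ii) they contribute $\tilde O_p(H\phi^{1-2/p})$. Condition (i) says precisely that $a(1-2/p)>2/p+b_k(1-4/p)$. In either case the contribution is $o_p(H)$ for small $\iota$, and so
$$\sum_s\epsilon_s\bar\epsilon_s=o_p(H),\qquad\sum_s\bar\epsilon_s^2=\mu_SH+o_p(H).\tag{6}$$

Next let $v_t$ be bounded and predictable. Suppose that for each $I$ its values for $t\in I^+$ lie in a nonrandom interval of length $\omega$. By lemma 3(b), the sum of $\epsilon_s(v_s-\bar v_s)$ over the $s$ with $N_s>0$ is
$$\tilde O_p\big[\omega HB^{1/2}\{1+\phi^{1-1/p}B^{1/(2p)}\}\big].$$
The second term comes from the bad cells and is absent in case (ii). Times with $N_s=0$ are also absent in case (ii). In general they occur only in bad cells, at most $C$ in each. The sum of $1+|\epsilon_s|$ over them is therefore at most $C\sum_{I\text{ bad}}M_I^{2/p}=\tilde O_p(H\phi^{1-2/p}B^{2/p})$, with $M_I$ as in lemma 3. Thus, if $a>2/(p-2)$, which (i) implies, or if (ii) holds,
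$$\sum_s\epsilon_s(v_s-\bar v_s)=\tilde O_p(\omega HB^{1/2})+o_p(H),\qquad\#\{s:N_s=0\}=o_p(H).\tag{7}$$

The residual in (2) is $\epsilon_s-\bar\epsilon_s+d_s$, where $d_s=v_s-\bar v_s$ and $v_t=g(\mathbf Z_t)+\mathbf X_t^T(\theta-\hat\theta)$. Suppose $S_0\subseteq S$. By A2 and A7, $\sum d_s^2=O_p(nh^{2\gamma}+1)+o_p(H)=o_p(H)$. Apply (7) to $g(\mathbf Z_t)$ with $\omega=Ch^\gamma$, and to the coordinates of $\mathbf X_t$ with $\omega=C$. This gives
$$\sum_s\epsilon_sd_s=\tilde O_p\{(h^\gamma+n^{-1/2})HB^{1/2}\}+o_p(H)=o_p(H).$$
Together with (6) and the Cauchy-Schwarz inequality, this proves (b).

For (a), the box counts and the continuity of $g$ and $g_S$ show that the leave-one-out average of $g$ equals $g_S(Z_s)+o(1)$ uniformly over good cells. The bad cells contain $o_p(n)$ observations, and $\sum\bar\epsilon_s^2=o_p(n)$. The residuals therefore differ from $\epsilon_s+g(\mathbf Z_s)-g_S(Z_s)$ by $o_p(1)$ in mean square, and the ergodic theorem gives the limit. The strict inequality follows from A1 and A3. ∎

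**Lemma 2** *Under A3-A5, with probability tending to one there are at most $\phi H$ bad cells and $\sum_{I\text{ bad}}R_I\le C\phi n$.*

**Proof of lemma 2** Cut the sample into blocks of length $l=\lfloor B\delta^{Q+3}\rfloor$. The coupling of Berbee (1979) gives a sequence $\mathbf Z_t^*$ each of whose blocks has the original law and differs from the original with probability at most $\beta(l)$. Its odd blocks are independent, and so are its even blocks.

Each box has expected count of order $B\delta^Q$. By Bernstein's inequality, its count in the coupled sample has relative error above $\delta/2$ with probability at most $4\exp(-c\delta^{Q+2}B/l)\le4e^{-c/\delta}$. We may suppose that this happens for no box.

Let $D$ be the number of $t$ with $\mathbf Z_t\ne\mathbf Z_t^*$, so that $D=O_p(nl^{-a})$. A box whose original count has relative error above $\delta$ contains $\mathbf Z_t$ or $\mathbf Z_t^*$ for at least $c\delta^{Q+1}B$ of these $t$. The number of bad cells is thus at most $CD/(\delta^{Q+1}B)=O_p(\delta\phi H)$. The sum of their $R_I$ is at most $CB$ times their number, plus $CD$. ∎

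The next lemma uses no mixing. It measures the largest effect that feedback can have within one cell.

**Lemma 3** *Assume A3, A5 and A6. For each cell let a bounded number of predictable sequences $u_t\in[0,1]$ be given. There are variables $M_I\ge\sum_{t\in I^+}(1+|\epsilon_t|^p)$, with $E\sum_IM_I\le n(\log n)^C$, for which the following hold.*

*(a) $|\sum_{s\in I}\epsilon_s\bar\epsilon_s|+\sum_{s\in I}\bar\epsilon_s^2\prec R_I^{b_k(1-4/p)}M_I^{2/p}$. On the event $\min_{s\in I}N_s\ge cB$, the bound $(R_I/B)^{1/2}(M_I/B)^{2/p}$ also holds.*

*(b) $\sum_{s\in I,\,N_s>0}\epsilon_s(u_s-\bar u_s)\prec R_I^{(1-1/p)/2}M_I^{1/p}$. On the same event, the bound $R_I^{1/2}(M_I/B)^{1/p}$ also holds.*

*(c) Put $\Lambda_I(w)=\sum_{s\in I}w(Z_s)\epsilon_s\sum_{t\ne s}K_{s,t}\epsilon_t$. On the event that $I$ is good,*
$$\sum_{s\in I}\epsilon_s\bar\epsilon_s-\Lambda_I(1/N_*)\prec\delta^{1/(k+1)}(M_I/B)^{2/p}.$$

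**Proof of lemma 3** We use lemmas 5 and 6 below. For dyadic $m,R,\eta$ in the ranges of lemma 6, choose an approximation $N^\eta$ of $N$ from the family given there. Choose likewise an approximation $U^\eta$ of $U(z)=\sum_tu_tK\{(z-Z_t)/h\}$. When $R_I>R$, choose fixed members of the family.

We apply lemma 5 with $W$ constant, or with $W$ equal to the approximations at one or two consecutive values of $\eta$. There are $O(\log^3n)$ such variables for each cell. Define
$$M_I=\sum_{t\in I^+}\sum_W\tau_t(W)^p.$$
Since $\{t\in I^+\}\in\mathcal F_{t-1}$, the bound on $E\sum_IM_I$ follows by conditioning.

Let $\chi\ge0$ be Lipschitz and supported in $[1/2,2]$, with $\sum_{i\in\mathbb Z}\chi(2^{-i}y)=1$ for $y>0$. Split each sum over $s$ into levels by inserting the factors $\chi(N_s/m)$, $m=1,2,4,\dots$. Only levels $m\le CR_I$ occur. What is left over involves only times with $N_s<1$. By (4) there are at most $C$ of these, and for them $|\epsilon_s|,|\bar\epsilon_s|\le M_I^{1/p}$. They satisfy the first bounds in (a) and (b), and they do not occur in the other assertions.

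Fix $m$, take $R_I\le R<2R_I$, and write $M=M_I$. Let $\mathcal T=\{s\in I:N(Z_s)\le C_0m\}$, where $C_0=5+2K(0)$. By (4) and Hölder's inequality, for each $W$ and each $s\in\mathcal T$,
$$|\mathcal T|\le Cm,\qquad\sum_{t\in\mathcal T}\tau_t^2\le Cm(M/m)^{2/p},\qquad\sum_tK_{s,t}^2\tau_t^2\le Cm(M/m)^{2/p}.\tag{8}$$
By (3), level $m$ contributes $O_\prec\{(M/m)^{2/p}\}$ to $\sum\bar\epsilon_s^2$.

Define $\Psi(F)=\chi\{(F-K(0))/m\}/\{F-K(0)\}$, taken as zero when the numerator vanishes. Level $m$ contributes $\Lambda_I\{\Psi(N)\}$ to $\sum\epsilon_s\bar\epsilon_s$. Taking absolute values in the sum over $s$, and using (3) and (8), we get
$$\Lambda_I\{\Psi(N)\}\prec m^{1/2}(M/m)^{2/p}.\tag{9}$$

For large $m$ there is a better bound. From $|N^\eta-N|\le\eta(m+N)$ and $\eta\le1/2$ we obtain, on $I$,
$$|\Psi(N^\eta)-\Psi(N)|\le C\eta m^{-1}1\{N\le C_0m\}.$$
Write $\Psi(N)$ as the sum of $\Psi(N^{1/2})$, the differences $\Psi(N^{\eta/2})-\Psi(N^\eta)$ down to $\eta\asymp1/n$, and a remainder. By lemma 5(b), lemma 6 and (8), the term at precision $\eta$ contributes
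$$O_\prec\big[\{R/(m\eta^2)\}^{k/(2k+2)}\,\eta\,(M/m)^{2/p}\big]=O_\prec\big\{\eta^{1/(k+1)}(R/m)^{k/(2k+2)}(M/m)^{2/p}\big\}.\tag{10}$$
The remainder obeys the bound (9) multiplied by $C/n$. Hence
$$\Lambda_I\{\Psi(N)\}\prec\min\{m^{1/2},(R/m)^{k/(2k+2)}\}(M/m)^{2/p}.$$
As $p>4$, the right side is largest at $m=R^{k/(2k+1)}$, where it equals $R^{b_k(1-4/p)}M^{2/p}$. On the event in (a), only levels $m\ge cB/2$ occur. Summing over the levels proves (a).

For a good cell, (5) shows that only levels $m\asymp B$ occur. Start the telescoping sum from the nonrandom function $\Psi\{N_*+K(0)\}$, and pass directly to $\Psi(N^\eta)$ with $\eta\asymp\delta$. By (5), this first difference also satisfies (10). The starting functions sum over $m$ to $1/N_*$, which proves (c).

For (b), inequality (3) gives $\sum_{s\in I}\epsilon_su_s\prec R^{1/2-1/p}M^{1/p}$. This is within the first bound, and within the second when $R\ge cB$. Level $m$ of $\sum\epsilon_s\bar u_s$ is
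$$\sum_{s\in I}\epsilon_s\Psi\{N(Z_s)\}\{U(Z_s)-K(0)u_s\}.$$
The part containing $K(0)u_s$ is at most $C(M/m)^{1/p}$. Since $U\le N$, the product $\Psi(N^\eta)U^\eta$ approximates $\Psi(N)U$ within $C\eta1\{N\le C_0m\}$. The same telescoping, with lemma 5(a), bounds the level by $O_\prec\{R^{1/2}(M/m)^{1/p}\}$. Absolute values bound it by $Cm(M/m)^{1/p}$. The smaller of these two bounds is largest at $m=R^{1/2}$, and (b) follows. ∎

**Lemma 4** *Assume A3-A6. Let $\mathcal C$ be a random collection of cells which, with probability tending to one, contains only good cells and omits at most $\delta H$ cells. Then*
$$\sum_{I\in\mathcal C}\sum_{s\in I}\epsilon_s\bar\epsilon_s=o_p(H),\qquad\sum_{I\in\mathcal C}\sum_{s\in I}\bar\epsilon_s^2=\mu_SH+o_p(H).$$

**Proof of lemma 4** Let $W=\mathcal C$ on the stated event and $W=\emptyset$ elsewhere, and work on that event. We may take $x=C(1+\delta H)\log n$ in lemma 5. Add $\sum_{t\in I^+}\tau_t(W)^p$ to $M_I$. For $I\in\mathcal C$ we have $\sum_{t\in I^+}\tau_t^2\le CB(M_I/B)^{2/p}$.

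Apply lemma 5(b) with $A(z,y)=K\{(z-y)/h\}$, and with $w=1/N_*$ on the cells of $\mathcal C$ and $w=0$ elsewhere. Then
$$F^2\le C\sum_I(M_I/B)^{4/p}=\tilde O_p(H),\tag{11}$$
and $(xH)^{1/2}/H$ is polynomially small. With lemma 3(c), this proves the first assertion.

Let $T(z)=\sum_tK\{(z-Z_t)/h\}\epsilon_t$. By (3), for $z,z'$ in one subcell of a good cell $I$,
$$T(z)\prec B^{1/2}(M_I/B)^{1/p},\qquad T(z)-T(z')\prec\delta B^{1/2}(M_I/B)^{1/p}.$$
For small $\iota$ and $s\in I$, also $|\epsilon_s|\le M_I^{1/p}\le\delta B^{1/2}(M_I/B)^{1/p}$. Using (5) and the box counts, we obtain
$$\sum_{s\in I}\bar\epsilon_s^2=n\int_I\frac{T^2f_S}{N_*^2}+O_\prec\{\delta(M_I/B)^{2/p}\}.$$
The error terms sum to $o_p(H)$. The main term equals $\sum_{s,t}A_I(Z_s,Z_t)\epsilon_s\epsilon_t$, where
$$A_I(y,y')=n\int_IK\Big(\frac{z-y}h\Big)K\Big(\frac{z-y'}h\Big)\frac{f_S(z)}{N_*(z)^2}dz$$
is at most $C/B$ and vanishes outside $I^+\times I^+$.

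Divide the cells into $4^k$ classes within which the sets $I^+$ are disjoint. For one class, let $A$ be the sum of its $A_I$, and let $w$ be the indicator of the union of its sets $I^+$ with $I\in\mathcal C$. Then (11) holds again, so lemma 5(b) shows that the terms with $s\ne t$ contribute $o_p(H)$.

For the diagonal terms, $B\sum_IA_I(y,y)\to\int K^2/f_S(y)$ boundedly and almost everywhere. By $L^1$ convergence and the ergodic theorem, their sum over all cells is $\mu_SH+o_p(H)$. The box counts show that $O(\delta n)$ observations lie in or next to an omitted cell. By the Cauchy-Schwarz inequality, the omitted cells account for $O_p(\delta^{1/2}n/B)=o_p(H)$ of this sum. ∎

A weight which is chosen after seeing the data, from $e^x$ possibilities, costs a factor $x$ if (3) and the union bound are applied twice to a quadratic form. The next lemma reduces the cost to $x^{1/2}$, which is what makes the exponent sharp. It rests on a known idea, that the drift created by revealing a variable is controlled by its entropy; see Amendinger, Imkeller and Schweizer (1998).

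**Lemma 5** *Assume A6. Let $W$ take at most $e^x$ values, where $1\le x\le n^C$. Let $w$ be a function determined by $W$, with $|w|\le C$. Let $A(z,y)$ be nonrandom, bounded by $C$ and Lipschitz with constant $n^C$. Put $\mathcal G_t=\mathcal F_t\vee\sigma(W)$, and define $\tau_t=\tau_t(W)$ by*
$$\tau_t^p=1+|\epsilon_t|^p+E(|\epsilon_t|^p\,|\mathcal F_{t-1})+E(|\epsilon_t|^p\,|\mathcal G_{t-1}).$$
*With $w_s=w(Z_s)$ and $A_{s,t}=A(Z_s,Z_t)$,*

*(a) $\sum_sw_s\epsilon_s\prec(x\sum_sw_s^2\tau_s^2)^{1/2}$;*

*(b) $\sum_{s\ne t}w_sA_{s,t}\epsilon_s\epsilon_t\prec x^{1/2}F$, where $F^2=\sum_{s,t}w_s^2A_{s,t}^2\tau_s^2\tau_t^2$.*

**Proof of lemma 5** Let $\pi_t(v)=P(W=v|\mathcal F_t)$ and $r_t(v)=\pi_t(v)/\pi_{t-1}(v)$. On $\{W=v\}$, Bayes' formula gives $E(\xi|\mathcal G_{t-1})=E\{\xi r_t(v)|\mathcal F_{t-1}\}$ for $\mathcal F_t$-measurable $\xi$. Let $\Delta_t^2$ be the value of $E[\{r_t(v)^{1/2}-1\}^2|\mathcal F_{t-1}]$ at $v=W$. Then
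$$E\{r_t(W)^{-1/2}|\mathcal G_{t-1}\}=1-\Delta_t^2/2\le e^{-\Delta_t^2/2}.$$
Since $\pi_n(W)\le1$, it follows that $E\{\pi_0(W)^{1/2}\exp(\sum_t\Delta_t^2/2)\}\le1$. Moreover $P\{\pi_0(W)<e^{-x}n^{-D}\}\le n^{-D}$. Hence $\sum_t\Delta_t^2\prec x$.

Write $\epsilon_t=\alpha_t+\zeta_t$ with $\alpha_t=E(\epsilon_t|\mathcal G_{t-1})$. On $\{W=v\}$,
$$\alpha_t=E\big[\epsilon_t\{r_t(v)^{1/2}-1\}\{r_t(v)^{1/2}+1\}\big|\mathcal F_{t-1}\big],$$
so $|\alpha_t|\le2\Delta_t\tau_t$. The $\zeta_t$ are martingale differences for $(\mathcal G_t)$, with $\zeta_t^2+E(\zeta_t^2|\mathcal G_{t-1})\le5\tau_t^2$. Part (a) follows from the Cauchy-Schwarz inequality and (3).

For (b), let $F_1(z)^2=\sum_tA(z,Z_t)^2\tau_t^2$ and $F_2(y)^2=\sum_sw_s^2A(Z_s,y)^2\tau_s^2$. Then
$$F^2=\sum_sw_s^2\tau_s^2F_1(Z_s)^2=\sum_t\tau_t^2F_2(Z_t)^2.$$
Apply (3) in both filtrations. Simultaneously in $j,z,y$,
$$\Big|\sum_{t\le j}A(z,Z_t)\epsilon_t\Big|+\Big|\sum_{t\le j}A(z,Z_t)\zeta_t\Big|\prec F_1(z),\qquad\sum_{s\le j}w_sA(Z_s,y)\zeta_s\prec F_2(y).$$
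These bounds remain true when one term is deleted. The form in (b) equals
$$\sum_sw_s\alpha_s\sum_{t\ne s}A_{s,t}\epsilon_t+\sum_t\alpha_t\sum_{s\ne t}w_sA_{s,t}\zeta_s+\sum_t\zeta_t\sum_{s<t}(w_tA_{t,s}+w_sA_{s,t})\zeta_s.$$
The first two sums are $O_\prec\{(\sum\Delta_t^2)^{1/2}F\}$ by the Cauchy-Schwarz inequality. The third is a square integrable $(\mathcal G_t)$-martingale with $V_n\prec F^2$, so (3) completes the proof. ∎

The last auxiliary result combines Maurey's sampling argument with a partition, in the manner of Makovoz (1996).

**Lemma 6** *Assume A5. Let $I$ be a cell, $1\le R\le2n$, $1\le m\le CR$ and $1/n\le\eta\le1/2$. There is a nonrandom family of functions on $I$, the logarithm of whose size is at most $C(\log n)^2\{R/(m\eta^2)\}^{k/(k+1)}$, with the following property. For every sum $U(z)=\sum_tu_tK\{(z-y_t)/h\}$ of at most $R$ terms, with $y_t\in I^+$ and $u_t\in[0,1]$, some member $U^\eta$ satisfies $|U^\eta-U|\le\eta(m+U)$ on $I$.*

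**Proof of lemma 6** Let $D=\lceil\{R/(m\eta^2)\}^{1/(k+1)}\rceil$, and split $I^+$ into $D^k$ parts $J$ of diameter at most $Ch/D$. With $K_J(z)=\inf_{y\in J}K\{(z-y)/h\}$, write
$$U=\sum_J\Big(\sum_{y_t\in J}u_t\Big)K_J+\sum_tu_td_t,\qquad0\le d_t\le C/D.$$
The last sum is at most $U$. Keep each of its terms independently with probability $\pi=\min\{1,C_1\log n/(\eta^2mD)\}$, and multiply the kept terms by $1/\pi$.

If $\pi=1$ there is no error. Otherwise, by Bernstein's inequality, the error at a given $z$ exceeds $\eta\{m+U(z)\}/4$ with probability at most $2\exp(-c\eta^2mD\pi)=2n^{-cC_1}$. With probability at least $1/2$, no more than $2\pi R$ terms are kept. For large $C_1$, some outcome therefore has at most $2\pi R$ terms and satisfies the error bound on a net of mesh $n^{-C}$.

Round its coefficients and its points $y_t$ to a grid of mesh $n^{-C}$. By the Lipschitz property, the result approximates $U$ as required on all of $I$. The logarithm of the number of possible results is at most $C(D^k+\pi R)\log n$. ∎

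The consistency theorem is now immediate.

**Theorem 1** *Under A1-A7 with $a>a^*=a_p(b_Q)$, we have $P(\hat S=S_0)\to1$.*

**Proof of theorem 1** Since $b_k\le b_Q$, lemma 1 applies to every $S$. Part (a) eliminates the sets which do not contain $S_0$, because $CV(S_0)\xrightarrow{P}E\epsilon_t^2$. If $S$ strictly contains $S_0$, part (b) and the monotonicity in A5 give
$$n\{CV(S)-CV(S_0)\}=n^{k\lambda(k)}\{\mu_S+o_p(1)\},$$
which is positive with probability tending to one. ∎

## 3 Inconsistency below the critical exponent

Call a kernel on $\mathbb R^Q$ *$\nu$-separating*, where $\nu>0$, if the following holds for some $\iota_0\in(0,1/2]$ and arbitrarily large even $m$. There are points $z_1,\dots,z_m$, $y_1,\dots,y_m$ and a number $r\ge m^{-\nu}$ such that
$$\max_{i,l}\|z_i-z_l\|\le m^{-\iota_0},\qquad K(z_i-y_l)=r\,1\{i=l\}.\tag{12}$$
Observations placed at $y_i$ then change the denominator at $z_i$ and at no other $z_l$.

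**Theorem 2** *Let $Q\ge2$ and $4<p\le\infty$. Assume A5, and let the kernel on $\mathbb R^Q$ be $\nu$-separating and even in its first argument. Put $a_0=a_p\{1/(4+2\nu)\}$, and suppose that*
$$(k+2)\lambda(k)>1\quad(k<Q),\qquad\kappa:=Q\lambda(Q)\ge\max\Big\{\frac Q{Q+4},\frac{a_0}{1+a_0}\Big\}.\tag{13}$$
*For every $a\in(0,a_0)$ there is a process satisfying A1-A4 and A6, with $\hat\theta$ the least squares estimator, $\mathbf Z_t$ uniform, $g$ smooth and $S_0=\{1\}$, such that*
$$P(\hat S=\{1,\dots,Q\})\to1$$
*along a subsequence of sample sizes. For $p=\infty$ the errors are independent standard normal, and A6 is understood to hold for every finite $p$.*

Since $a_0<1$, all bandwidths allowed in theorem 1 satisfy (13). Lemma 7(a) below provides one kernel which is $\nu$-separating for every $\nu>1/Q$. As $1/(4+2/Q)=b_Q$, the exponent $a^*$ in theorem 1 is sharp. For independent normal errors the critical exponent is $Q/(4Q+2)$. By lemma 7(b), the spherical Epanechnikov kernel can fail for every $a<a_p\{(Q-1)/(4Q)\}$.

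The example also applies within the bandwidth range of Avramidis (2003). For $Q=2$ and $p=6$, the choice $\lambda(1)=0.4$, $\lambda(2)=0.225$ satisfies both (13) and the conditions of that report with $\gamma=1$. Its mixing exponent therefore cannot be replaced by any number below $3/5$. Our process has repeated design points, which neither its assumptions nor ours exclude.

**Proof of theorem 2** For finite $p$ we may increase $a$ so that $a>2/(p-2)$. For $p=\infty$ we read $1/p$ as zero, and apply section 2 with a finite moment order large enough for this inequality.

*The parameters.* Fix a small $\rho>0$. Choose a rapidly increasing sequence $m_j$ for which (12) holds, with $z_1=0$ and $r=r_j$. Put
$$J_j=\lceil m_jK(0)/r_j\rceil,\quad R_j=m_j+m_jJ_j/2,\quad\pi_j=R_j^{-1-a},\quad n_j=\lceil R_j^{1/(1-\kappa+\rho)}\rceil,$$
and $h_j=n_j^{-\lambda(Q)}$. We take $m_1$ large and $\log m_{j+1}\ge n_j$. Let $\sigma_j=(j^2\pi_jm_j)^{-1/p}\ge1$.

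When $n=n_j$ we drop the index $j$, and write $H=n^\kappa$, $L=n\pi$ and $\Gamma=L\sigma^2m^{1/2}$. From $R\le Cm^{2+\nu}$ and $n/R\asymp Hn^{-\rho}$ we get
$$\Gamma\ge cj^{-4/p}Hn^{-\rho}R^{(1-2/p)(a_0-a)},\qquad L\asymp n^{1-(1+a)(1-\kappa+\rho)}.$$
By (13), $(1+a)(1-\kappa)<1$. We can therefore fix $\rho$ so that
$$H/\Gamma,\qquad1/L,\qquad R/n,\qquad n^\rho m^{-1/2}\quad\text{are polynomially small.}\tag{14}$$

*The process.* At each integer time and for each $j$, independently, an *epoch* of scale $j$ starts with probability $\pi_j$. It covers $R_j$ consecutive times. A covered time is *governed* by the covering epoch of largest scale, with ties going to the latest start. An uncovered time is *ordinary*.

The probability $q_j$ that a given time is governed by scale $j$ satisfies $q_j\sim R_j^{-a}$, and $\sum_jq_j\le1/4$. Let $\Omega_j$ be the cube of volume $q_j$ centred at $(1-2^{-j-2})(1,\dots,1)$. These cubes lie in $[3/4,1]^Q$, and $\Omega_j$ is at distance at least $c2^{-j}$ from the others.

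At an ordinary time, $\mathbf Z_t$ is uniform outside $\bigcup_j\Omega_j$ and $\epsilon_t$ is standard normal, independently of each other and of everything else. Each epoch of scale $j$ carries its own independent standard normal variables $\xi_1,\dots,\xi_R$, and an independent point $\mathbf o$ uniform on $\Omega_j$. It proposes the following values, which are used at the times that it governs. Addition is modulo the cube $\Omega_j$.

1. Its first $m$ positions are *probes*. Probe $i$ has $\mathbf Z=\mathbf o+hz_i$ and $\epsilon=\sigma\xi_i$.
2. Let $G=m^{-1/2}\sum_{i\le m}\xi_i$. The $m/2$ probes with the smallest values of $G\xi_i$ are *muted*. For each muted $i$, in increasing order, the next $J$ positions have $\mathbf Z=\mathbf o+hy_i$. Their errors are their own variables $\xi$.

Let $g$ be a nonzero smooth function of the first coordinate, supported in $[1/4,1/2]$. Let $\theta=1$, and let the $X_t$ be independent, uniform on $[-1,1]$ and independent of the rest.

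*The assumptions.* The process is stationary, and A1 and A2 hold. Given that time $t$ is governed by scale $j$, the point $\mathbf Z_t$ is uniform on $\Omega_j$. Hence $\mathbf Z_t$ is uniform on $[0,1]^Q$.

Let $\mathcal F_t$ be generated by all the underlying variables except the normal variables attached to times after $t$. Then $(X_t,\mathbf Z_t)$ is predictable and $\epsilon_t$ is conditionally centred normal. For finite $p$ we have $E|\epsilon_t|^p\le C(1+\sum_j\pi_jm_j\sigma_j^p)<\infty$. For $p=\infty$ the conditional law is always standard normal, so the errors are independent. This gives A6.

Delete all epochs which start at times $t\le0$. The resulting process from time $l\ge1$ onwards is independent of the original process up to time $0$. It agrees with the original unless a deleted epoch covers $l$. Thus
$$\beta(l)\le2\sum_{R_j>l}\pi_jR_j=O(l^{-a}).$$

*Proper subsets.* Let $|S|<Q$. With probability tending to one, at least $n/2$ times are ordinary. Their subvectors $Z_t$ are independent, with density at least $3/4$ on $[0,1]^k$. Bernstein's inequality gives condition (ii) of lemma 1. Consequently
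$$P\Big\{nCV(S)>\sum_s\epsilon_s^2\Big\}\to1.\tag{15}$$
It remains to prove the opposite inequality for $S=\{1,\dots,Q\}$ and $n=n_j$.

*Cells away from $\Omega_j$.* Let $\mathcal C$ consist of the cells with $I^+\cap\Omega_j=\emptyset$. Since $qH\asymp Ln^\rho\to\infty$, at most $CqH$ cells are omitted. Choose $\iota$ so that $q/\delta$ is polynomially small.

We have $\sum_{l>j}q_l\le n^{-2}$, so with probability tending to one no sample time is governed by a scale above $j$. Condition on the epochs of scale at least $j$, which govern $O_p(qn)$ sample times. At the other times the design is $R_{j-1}$-dependent and uniform outside $\bigcup_{l\ge j}\Omega_l$, and $R_{j-1}\le\log n$. Apply Bernstein's inequality to each residue class modulo $R_{j-1}$. It shows that all cells of $\mathcal C$ are good with probability tending to one. By lemma 4 they contribute $O_p(H)=o_p(\Gamma)$ to $\sum\epsilon_s\bar\epsilon_s$ and $\sum\bar\epsilon_s^2$.

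*Cells near $\Omega_j$.* Let $\mathcal N$ be the set of times in omitted cells. For large $j$, these times and all their kernel neighbours are ordinary or governed by scale $j$. Let $\epsilon'_t$ equal $\epsilon_t$ at probes and zero elsewhere. By (3) and the normal tail bound,
$$|\bar\epsilon_s|+|\bar\epsilon'_s|\prec\sigma\min(1,N_s^{-1/2}),\qquad s\in\mathcal N.$$
By (4), each omitted cell satisfies $\sum_{s\in I}\{\bar\epsilon_s^2+(\bar\epsilon'_s)^2\}\prec\sigma^2$. Now $\sigma^2qH\asymp\Gamma n^\rho m^{-1/2}$, so (14) gives
$$\sum_{s\in\mathcal N}\{\bar\epsilon_s^2+(\bar\epsilon'_s)^2\}=o_p(\Gamma).\tag{16}$$

Given the epoch starts, the design and the probe errors, the other errors are independent standard normal. The sum of $\epsilon_s\bar\epsilon_s$ over the times in $\mathcal N$ which are not probes then has mean zero. By (4), its conditional variance is at most
$$\sum_{s\in\mathcal N}(\bar\epsilon'_s)^2+2\sum_{s\in\mathcal N,\,N_s>0}\ \sum_{t\ne s}K_{s,t}^2/N_s^2\le o_p(\Gamma)+CqH.$$
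So this sum is $o_p(\Gamma)$.

*The probes.* The probes of one epoch occupy at most $C$ cells. By the Cauchy-Schwarz inequality, they contribute $O_\prec(\sigma^2m^{1/2})$ to $\sum\epsilon_s\bar\epsilon_s$.

Consider the epochs of scale $j$ which meet the sample. Call one *regular* if it lies within the sample, governs all its positions, and has its point $\mathbf o$ at distance at least $C_1h$ from the boundary of $\Omega_j$ and, modulo $\Omega_j$, from the points $\mathbf o$ of the others. Here $C_1$ is a large constant. The expected number of irregular epochs is at most
$$CL\{R/n+q+(qH)^{-1/Q}+L/(qH)\}.$$
The expression in braces is polynomially small. Hence the irregular epochs contribute $o_p(\Gamma)$, and there are $L\{1+o_p(1)\}$ regular epochs.

In a regular epoch, all kernel neighbours of a probe belong to the same epoch. Put $e_i=2$ for a muted probe and $e_i=1$ otherwise. By (12) and the Lipschitz property, $r\le Cm^{-\iota_0}$, and the denominator at probe $i$ is $e_imK(0)\{1+O(m^{-\iota_0})\}$. Since $rJ^{1/2}\le C(rm)^{1/2}$, the numerator is $\sigma K(0)m^{1/2}\{G+O_\prec(m^{-\iota_0/2})\}$. The probes therefore contribute
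$$\sigma^2m^{-1/2}G\sum_{i\le m}\xi_i/e_i+O_\prec(\sigma^2m^{1/2-\iota_0/2}).$$
By the choice of the muted probes,
$$G\sum_{i\le m}\frac{\xi_i}{e_i}=\frac34m^{1/2}G^2+\frac14\Big(\sum_{e_i=1}G\xi_i-\sum_{e_i=2}G\xi_i\Big)\ge\frac{|G|}4\sum_{i\le m/2}|\xi_{2i}-\xi_{2i-1}|.$$
As $E|\xi_2-\xi_1|>1$, the last sum exceeds $m/2$ except with probability $e^{-cm}$.

Regularity does not depend on the normal variables, and $E|G|>1/2$. So the sum of $|G|$ over regular epochs exceeds $L/2$ with probability tending to one. Collecting all the contributions, we have
$$\sum_s\epsilon_s\bar\epsilon_s\ge\Gamma/16-o_p(\Gamma),\qquad\sum_s\bar\epsilon_s^2=o_p(\Gamma).\tag{17}$$

*The regression function.* Write the residual as $\epsilon_s-\bar\epsilon_s+d_s^X+d_s^g$, separating the linear and nonparametric parts of $d_s$. By A2 and (7), $\sum(d_s^X)^2=O_p(1)$ and $\sum\epsilon_sd_s^X=o_p(H)$.

The term $d_s^g$ vanishes unless the first coordinate of $\mathbf Z_s$ lies in $[1/8,5/8]$. Such a time and all its kernel neighbours are ordinary. Its cell belongs to $\mathcal C$, so we may suppose that $N_s\ge cB$. Given $\mathbf Z_s$ and the set of ordinary times, the sum $\sum_tK_{s,t}\{g(\mathbf Z_s)-g(\mathbf Z_t)\}$ has variance $O(Bh^2)$. Its mean is $O(Bh^2)$, because $K$ is even in its first argument. By (13),
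$$\sum_s(d_s^g)^2=O_p(nh^4+Hh^2)=O_p(H).$$
The errors at ordinary times are independent of the design, so $\sum\epsilon_sd_s^g=O_p(H^{1/2})$. With (14) and (17), we conclude that
$$nCV(\{1,\dots,Q\})\le\sum_s\epsilon_s^2-\Gamma/8+o_p(\Gamma).$$
Comparison with (15) completes the proof. ∎

**Lemma 7** *(a) There is a kernel on $\mathbb R^Q$ which satisfies A5, is even in its first argument, and is $\nu$-separating for every $\nu>1/Q$.*

*(b) The kernel $c_K(1-\|u\|^2)_+$ is $\nu$-separating for every $\nu>2/(Q-1)$.*

**Proof of lemma 7** (a) Let $d_i=2^{-i^2}$ and $v_i=(2+2^{-i},0,\dots,0)$. With $c_K$ a normalizing constant, put
$$K(u)=c_K\Big[(1-\|u\|)_++\sum_{i\ge3}\big\{(d_i-\|u-v_i\|)_++(d_i-\|u+v_i\|)_+\big\}\Big].$$
The summands have disjoint supports, so $K$ is Lipschitz. It has the required symmetries, and $K(0)>0$.

For large $i$, let $m$ be the least even integer with $m^{-\nu}\le c_Kd_i$. Choose $m$ distinct points $z_l$ of the lattice $d_i\mathbb Z^Q$ in a set of diameter at most $Cd_im^{1/Q}\asymp m^{1/Q-\nu}$. This diameter is $o(2^{-i})$. With $y_l=z_l+v_i$, only the summand centred at $-v_i$ contributes to $K(z_{l'}-y_l)$. Hence (12) holds with $r=c_Kd_i$.

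(b) Define $d$ by $c_Kd^2=m^{-\nu}$. Choose $m$ distinct points $x_l$ of $d\,\mathbb Z^{Q-1}$ in a set of diameter at most $Cm^{1/(Q-1)-\nu/2}$. Put $z_l=(x_l,0)$ and $y_l=(x_l,\sqrt{1-d^2})$. Then
$$K(z_i-y_l)=c_K(d^2-\|x_i-x_l\|^2)_+=m^{-\nu}1\{i=l\},$$
which is (12). ∎
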